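# Minibatch Noise Alone Makes SGD Differentially Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch noise takes finitely many values, yet it is routinely modeled as Gaussian. We prove that it is as strong as Gaussian noise in a demanding sense: it gives differential privacy. Run SGD from a random initialization, without clipping or perturbing the gradients, and release the last iterate. Suppose that the losses are smooth, the gradient covariance is nonsingular along the run, the ratio of learning rate to batch size is small, and the sample size $N$ is polynomially large in the dimension and conditioning. Up to any prescribed inverse-polynomial error, the output then satisfies Gaussian differential privacy with parameter $(1+o(1))\Delta\sqrt{E/N}$. Here $E$ is the number of epochs and $\Delta$ is the Mahalanobis sensitivity of one gradient. No convexity is needed, and the constant is sharp. For strongly convex losses, the privacy parameter saturates at a value that we determine exactly from the parameter fluctuation of discrete-time SGD.

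## 1 Introduction

Ziyin, Liu, Mori and Ueda (2022) measure minibatch noise by two matrices: its covariance $C$, and the fluctuation $\Sigma$ that it produces near a minimum. They ask when the usual approximations of SGD can be trusted, and they leave open the noise outside strongly convex landscapes.

Second moments do not by themselves say what a noise can do. Gaussian noise hides a small change in the gradient from every statistical test. Minibatch noise with the same covariance is supported on a finite set, and that set identifies the data. The Gaussian model therefore predicts that SGD is private, while the algorithm appears not to be. Hyland and Tople (2019) raised this question and estimated the predicted privacy by treating SGD as a Gaussian mechanism. To our knowledge, the only rigorous guarantee against an adversary who knows the other samples has been the trivial one: the sample in question might never be drawn. This is useless after a few epochs.

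We prove that the prediction of the Gaussian model is correct. The main **contributions** are:

1. Plain SGD on non-convex losses is as private as gradient descent with Gaussian noise of covariance $C$ (Theorem 1).
2. For any polynomial number of steps, its output can be simulated in total variation by a chain with almost exactly Gaussian transitions (Theorem 2).
3. For strongly convex losses, the privacy parameter stops growing. Its limit is the displacement of the minimizer in the metric of $\Sigma$ (Theorem 3).

The results concern discrete-time SGD. They cover batch size one with a small learning rate, and a non-vanishing learning rate with a large batch.

Sec. 2 gives the background and Sec. 3 reviews earlier work. Secs. 4 and 5 state the theorems, and Sec. 6 applies them. Proofs are in the appendices.

## 2 Background

A dataset is $Z=(z_1,\dots,z_N)$, with training loss $L_Z(w)=\frac1N\sum_i\ell(w,z_i)$ for $w\in\mathbb R^D$. A *neighbor* $Z'$ is obtained by replacing one sample $z$ with $z'$.

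**Definition 1.** *SGD* with learning rate $\lambda$ and batch size $S$ is
$$w_t=w_{t-1}-\lambda\hat g_t(w_{t-1}),\qquad \hat g_t(w)=\frac1S\sum_{i\in B_t}\nabla\ell(w,z_i),$$
where all indices in all batches are independent and uniform on $\{1,\dots,N\}$. Only $w_T$ is released.

The noise covariance is $C(w)=V_Z(w)/S$, where
$$V_Z(w)=\frac1N\sum_i\nabla\ell(w,z_i)\nabla\ell(w,z_i)^{\rm T}-\nabla L_Z(w)\nabla L_Z(w)^{\rm T}.$$
We write $|x|_{M}=(x^{\rm T}Mx)^{1/2}$, and $\Phi$ for the standard normal distribution function.

**Definition 2.** Two laws $P,P'$ are *$\mu$-close* if $P(A)\le\Phi(\Phi^{-1}(P'(A))+\mu)$ for every event $A$. They are *$(\mu,\delta)$-close* if they become $\mu$-close after each is changed by at most $\delta$ in total variation.

This relation is symmetric. It is the Gaussian differential privacy of Dong, Roth and Su (2022): $\mu$-close laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

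## 3 Related Works

**Gaussian Models of Minibatch Noise.** Gaussian and diffusion models of SGD are widely used (Mandt et al., 2017; Wu et al., 2020). They have been justified for smooth observables (Li et al., 2019) and in Wasserstein distance (Cheng et al., 2020). Seo (2026) gives a sharp Gaussian approximation of the stationary law. Liu et al. (2021) and Ziyin et al. (2022) compute discrete-time second moments. Privacy requires control of all measurable events with error far below $1/N$, which these results do not give. The total variation theorems of Konakov and Mammen (2000) and Bally and Rey (2016) require the noise to have an absolutely continuous component.

**Privacy with Injected Noise.** Private SGD adds noise to the gradients (Bassily et al., 2014; Abadi et al., 2016; Şimşekli et al., 2024). Hiding intermediate iterates improves its guarantee under convexity (Feldman et al., 2018; Altschuler and Talwar, 2022; Ye and Shokri, 2022; Bok et al., 2024). These bounds become vacuous as the injected noise vanishes. The shifts in our proof of Theorem 3 come from this line of work.

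**Privacy without Injected Noise.** The closest work is the empirical study of Hyland and Tople (2019); see also Dörmann et al. (2021). Bhaskar et al. (2011) and Leemann et al. (2023) obtain guarantees from the adversary's uncertainty about the other samples. Our adversary knows both datasets completely.

| Source of randomness | Adversary knows the other samples | Work |
|---|---|---|
| Injected noise | yes | Bassily et al. (2014); Abadi et al. (2016) |
| Random data | no | Bhaskar et al. (2011); Leemann et al. (2023) |
| Random seed, output modeled as Gaussian | yes | Hyland and Tople (2019) |
| **Random seed, actual SGD** | **yes** | **This work** |

Our proofs also use Lindeberg's replacement method, Edgeworth expansions for smooth test functions (Götze and Hipp, 1978), and higher-order smoothing kernels. We prove the versions that we need.

## 4 Privacy from Minibatch Noise in Generic Settings

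### 4.1 Key Previous Results

**Proposition 1** (Dong et al., 2022).

(a) Applying the same randomized map to two $\mu$-close laws preserves $\mu$-closeness.

(b) Suppose two Markov chains have the same initial law, and their $j$-th transitions from each state are $\mu_j$-close. Then their final laws are $(\sum_j\mu_j^2)^{1/2}$-close.

(c) If $P,P'$ are $\mu$-close, then $P(A)\le e^\varepsilon P'(A)+\Phi(\mu/2-\varepsilon/\mu)$ for all $A$ and $\varepsilon\ge0$.

Thus $(\mu,\delta)$-close laws satisfy the usual differential privacy inequality
$$P(A)\le e^\varepsilon P'(A)+\delta'+(1+e^\varepsilon)\delta\quad\text{whenever}\quad \varepsilon\ge\mu^2/2+\mu\sqrt{2\log(1/\delta')}.\tag{1}$$

**Proposition 2** (Ricard and Xu, 2016). Let $X,Y$ be random Euclidean vectors with $\mathbb E[Y\mid X]=0$, and let $p\ge2$. Then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, where $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

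### 4.2 Non-convex Losses

Fix an integer $k\ge2$. All results below hold with an integer $K$ depending **only on $k$**. Let $\Lambda\ge2$ and $0<\sigma\le1$, let $\mathcal U\subset\mathbb R^D$ be a Borel set, and suppose that
$$N\ge(D\Lambda/\sigma)^K.$$

**Assumption 1** (Smoothness). Each $\ell(\cdot,z)$ is $C^K$. Its derivatives of orders $1,\dots,K$ have operator norm at most $\Lambda$ within distance $2$ of $\mathcal U$.

**Assumption 2** (Noise in every direction). $V_Z(w)\succeq\sigma^2I$ on $\mathcal U$.

**Assumption 3** (Hyperparameters). The initialization is $w_0\sim\mathcal N(\bar w,\tau^2I)$ for both datasets, and
$$S\le N,\qquad\lambda\le\frac1{2\Lambda},\qquad\frac\lambda S\le N^{-1/k},\qquad\frac1\lambda\le T\le N^k,\qquad\tau^2\ge\frac\lambda S.$$

Let $p_{\rm out}$ be the larger of the probabilities that SGD on $Z$ and SGD on $Z'$ visit the complement of $\mathcal U$ by time $T$. Define the sensitivity
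$$\Delta=\max\Big\{1,\ \sup_{w\in\mathcal U}|\nabla\ell(w,z)-\nabla\ell(w,z')|_{V_Z(w)^{-1}}\Big\}.$$

**Theorem 1** (Privacy of plain SGD). *Under Assumptions 1–3, for every neighbor $Z'$ of $Z$, the two laws of $w_T$ are $(\mu,\ N^{-k}+p_{\rm out})$-close, where*
$$\mu=\big(1+N^{-1/(8k)}\big)\frac{\Delta\sqrt{ST}}N.\tag{2}$$

**Remark.** With $E=ST/N$ epochs, (2) reads $\mu\approx\Delta\sqrt{E/N}$. The learning rate does not appear. A centered sample gradient has mean squared Mahalanobis norm exactly $D$, so $\sqrt D$ is the natural size of $\Delta$. In that case SGD is private for any $E\ll N/D$.

**Remark.** Label noise is one source of Assumption 2. For logistic regression, the law of total variance bounds the population gradient covariance below by $\mathbb E[\mathrm{Var}(y\mid x)xx^{\rm T}]$ at every $w$. With weight decay the iterates stay in a ball, which can serve as $\mathcal U$.

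### 4.3 Simulation in Total Variation

Theorem 1 rests on the following description of SGD.

**Theorem 2** (Gaussian simulation). *Under Assumptions 1–3, the $T$ steps can be divided into blocks of lengths $b_1,\dots,b_J$, and there is a Markov chain $X_0,\dots,X_J$ on $\mathbb R^D\cup\{\dagger\}$, with $X_0$ distributed as $w_0$, such that:*

*(i) given $X_{j-1}=w\in\mathcal U$, the density of $X_j$ is everywhere within a factor $1\pm N^{-1/(8k)}$ of the density of*
$$\mathcal N\big(w-\lambda b_j\nabla L_Z(w),\ \lambda^2b_jC(w)\big);$$

*(ii) the total variation distance between $w_T$ and $X_J$ is at most $N^{-k}+p_{\rm out}$.*

For a fixed sequence of batches, SGD can contract the initial Gaussian exponentially, so the initialization alone does not keep the law smooth. The proof shows that minibatch noise restores smoothness after each block. If the input to a block is smooth, then so is its output, and it suffices to test the output against smooth functions. For such functions an Edgeworth expansion holds to any order. The expansion is smooth again, with constants independent of the input. The discarded errors may become very irregular, but their $L^1$ norms cannot grow.

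## 5 Privacy and Fluctuation near a Minimum

Suppose that $L_Z$ is strongly convex, with minimizer $w_*$ and Hessian $H=\nabla^2L_Z(w_*)$. Let $w_*'$ minimize $L_{Z'}$. Let $\Sigma$ solve the discrete-time fluctuation equation of Liu et al. (2021) and Ziyin et al. (2022), with the noise evaluated at the minimizer:
$$H\Sigma+\Sigma H-\lambda H\Sigma H=\lambda C(w_*).\tag{3}$$

**Theorem 3** (Saturation of the privacy loss). *In addition to Assumptions 1–3, suppose that*

- *$\|\nabla^2\ell(w,z)\|\le\Lambda$ and $\nabla^2L_Z(w)\succeq I/\Lambda$ for all $w,z$;*
- *$\mathcal U$ contains the unit ball around $w_*$, and $|\bar w-w_*|+\tau\le\Lambda$;*
- *$T\ge(4k+9)\Lambda\lambda^{-1}\log N$.*

*Then the two laws of $w_T$ are $(\mu,\ N^{-k}+Kp_{\rm out})$-close, where*
$$\mu=|w_*'-w_*|_{\Sigma^{-1}}+N^{-1/(8k)}\frac{\sqrt{S/\lambda}}N.\tag{4}$$
*On every half-space, these laws agree with $\mathcal N(w_*,\Sigma)$ and $\mathcal N(w_*',\Sigma)$, respectively, to within $N^{-1/(4k)}$.*

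The first term in (4) is generically of order $\sqrt{S/\lambda}/N$, and it does not depend on $T$. When this order is one, the last statement shows that a linear test asymptotically attains (4). Thus $C$ determines how fast information can leak, and $\Sigma$ determines how much remains in the trained model.

Full-batch gradient descent from the same initialization converges to $w_*$ and has no such guarantee.

## 6 Applications

### 6.1 A Guarantee for All Datasets

Assumption 2 depends on the dataset. It holds automatically if half of the samples are public and have gradient covariance at least $2\sigma^2I$. It can also be checked privately by the propose-test-release method of Dwork and Lei (2009).

**Corollary 1.** *Let Assumptions 1 and 3 hold, let $|\nabla\ell|\le G$ on $\mathcal U$, and suppose $p_{\rm out}\le N^{-k}$ for all datasets. Put $\sigma_Z^2=\inf_{w\in\mathcal U}\lambda_{\min}(V_Z(w))$, and draw one independent scalar $\xi\sim\mathcal N(0,1)$. Release the unmodified $w_T$ if*
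$$\sigma_Z^2+\sigma^2\xi/\log N>2\sigma^2,$$
*and abstain otherwise. For **every** pair of neighbors, the outputs are $\big(3G\sqrt{ST}/(\sigma N),\ 2N^{-k}\big)$-close. If $\sigma_Z^2\ge3\sigma^2$, the probability of abstaining is at most $N^{-k}$.*

### 6.2 Early Stopping as a Privacy Mechanism

**Corollary 2.** *Let $S=1$ and $0<\varepsilon\le1$. Let the losses be convex and $G$-Lipschitz, with $\mathbb E|w_0-w_*|^2\le R^2$. Given an upper bound $\Delta$ on the sensitivity, take*
$$T=\Big\lfloor\frac{\varepsilon^2N^2}{16k\Delta^2\log N}\Big\rfloor,\qquad\lambda=\frac R{G\sqrt T}.$$
*If Assumptions 1–3 hold and $p_{\rm out}\le N^{-k}$, the two outputs satisfy the $(\varepsilon,9N^{-k})$ differential privacy inequality, and*
$$\mathbb EL_Z(w_T)-\min L_Z=O\Big(\frac{RG\Delta\sqrt k\,\log^{3/2}N}{\varepsilon N}\Big).$$

When $\Delta=O(\sqrt D)$, this equals, up to logarithms, the worst-case optimal rate $RG\sqrt D/(\varepsilon N)$ for private convex optimization (Bassily et al., 2014). On such data, plain SGD reaches that rate by stopping at the right time.

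### 6.3 The $\lambda$–$S$ Scaling Law

Put $u=\nabla\ell(w_*,z)-\nabla\ell(w_*,z')$, so that $w_*'-w_*=H^{-1}u/N$ to leading order. If $H$ and $V=V_Z(w_*)$ commute, (3) and (4) give, to leading order,
$$\mu^2=\frac S{\lambda N^2}\,u^{\rm T}V^{-1}H^{-1}(2I-\lambda H)u.$$
Scaling $\lambda$ with $S$ therefore preserves privacy while $\lambda$ is small. The discrete-time factor $2I-\lambda H$ breaks this law at large $\lambda$, in the direction of more privacy.

### 6.4 Sharpness and the Role of the Hidden State

Take $D=1$ and $\ell(w,z)=zw$. Let half of the samples be $1$ and half be $-1$.

*The constant in (2) is sharp.* Replace a $-1$ by $1$, so that $\Delta=2$. The means of $w_T$ differ by $2\lambda T/N$. If $\tau^2=\lambda/S$ and $\lambda T\to\infty$, both laws are asymptotically normal with variance $\lambda^2T/S$. Their standardized separation is $\Delta\sqrt{ST}/N$.

*The initialization must be random and hidden.* Replace a sample by an irrational number instead. Under $Z$, we have $w_T-w_0\in(\lambda/S)\mathbb Z$. Under $Z'$, this fails as soon as the new sample has been drawn. The same test defeats the release of two exact iterates that are many epochs apart.

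## 7 Outlook

Minibatch noise protects the last iterate as well as Gaussian noise of the same covariance, including on non-convex landscapes. The results have three limitations.

- Assumption 2 forces $N>D$, and we have not computed $K$. The theorems are not numerical guarantees for present-day networks.
- We use exact arithmetic and sampling with replacement.
- Momentum and non-smooth activations are not covered.

A natural next question is whether $N$ nearly linear in $D$ suffices.

## Appendix A: Conventions

Put
$$\eta=N^{-1/(4k)},\qquad m=8k^2+4.$$
Thus $\lambda/S\le\eta^4$ and $N^k\eta^m=N^{-k}\eta^4$.

Constants in $O(\cdot)$ depend only on $k$. The notation $\tilde O(x)$ means a quantity bounded by $(D\Lambda\sigma^{-1}\log N)^{O(1)}x$. Finitely many such bounds occur, and none of their exponents depends on $K$. We choose $K$ so large that every factor $\tilde O(1)$ is at most $\eta^{-1/4}$ and all derivatives used below are covered by Assumption 1. There are $\tilde O(1)$ multi-indices of order $O(1)$, so we may work in coordinates. For measures, $\|\cdot\|_1$ denotes the total variation norm.

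Let $\mathcal U_1=\{w:\operatorname{dist}(w,\mathcal U)\le\eta\}$. On this set $\|V_Z-V_{Z'}\|\le5\Lambda^2/N$, and both matrices lie between $\sigma^2I/2$ and $\Lambda^2I$. Everything in Appendix B therefore applies to both datasets.

Let $b_0=\lceil\eta^{-2}/S\rceil$. We have $b_0\le1/\lambda\le T$, so $T$ splits into block lengths $b\in[b_0,2b_0)$. For such a block, put
$$n=bS,\qquad s=\lambda\sqrt{b/S}.$$
If $b\ge2$, then $n\le4\eta^{-2}$ and $\lambda b\le4\eta^2$. In all cases,
$$n\ge\eta^{-2},\qquad\lambda b\Lambda\le\tfrac12,\qquad s^2\le\lambda/S\le\eta^4,\qquad\lambda b/s=\sqrt n.\tag{5}$$
The values of $s$ for different blocks are within a factor $\sqrt2$ of each other. A block starting in $\mathcal U_1$ moves by at most $1/2$, so Assumption 1 applies throughout it. We write $P^b$ for its transition kernel and $\gamma_V$ for the density of $\mathcal N(0,V)$.

## Appendix B: Proof of Theorem 2

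### B.1 Expansion of One Block

Start a block at a fixed $w\in\mathcal U_1$, and put
$$Y=\frac{w_b-w+\lambda b\nabla L_Z(w)}s,\qquad V=V_Z(w).$$

**Lemma 1.** *There are $M=O(1)$ and coefficients $c_\alpha(w,Z)=\tilde O(\eta)$, for $1\le|\alpha|\le M$, such that the signed density*
$$g_{w,Z}=\gamma_V+\sum_\alpha(-1)^{|\alpha|}c_\alpha(w,Z)\,\partial^\alpha\gamma_V$$
*satisfies*
$$\mathbb E\varphi(Y)=\int\varphi\,g_{w,Z}+\tilde O(\eta^m)$$
*whenever all partial derivatives of $\varphi$ of orders $0,\dots,M$ are bounded by $1$. If $w'\in\mathcal U_1$ and $|w-w'|=\tilde O(1/N)$, then*
$$c_\alpha(w,Z)-c_\alpha(w',Z')=\tilde O(1/N).\tag{6}$$

*Proof.* The block draws $n$ independent samples. Let $\mathbf x_j$ collect the partial derivatives at $w$, of orders $1,\dots,m+1$, of the $j$-th sampled loss. A *moment* is the expectation of a monomial of degree $O(1)$ in $\mathbf x_1$.

Call a quantity *tame of size $\theta$* if it is a polynomial of degree $O(1)$ in the $\mathbf x_j$ and the moments, whose coefficients do not depend on $(w,Z)$ and have absolute sum $\tilde O(\theta)$. We use four facts.

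- A tame quantity of size $\theta$ is $\tilde O(\theta)$.
- Sizes multiply under products.
- Expectation preserves tameness and size, because by independence the expectation of a monomial is a product of moments.
- Passing from $(w,Z)$ to $(w',Z')$ changes each moment by $\tilde O(1/N)$.

It is therefore enough to find $c_\alpha$ that are tame of size $\eta$ and involve only moments.

*Step 1: the nonlinear part.* Let $\zeta_j$ be $\nabla L_Z(w)$ minus the $j$-th sampled gradient at $w$. These vectors are independent and centered, with covariance $V$. Put $Y_0=n^{-1/2}\sum_j\zeta_j$ and $d_t=w_t-w$. Then
$$Y-Y_0=-\frac\lambda s\sum_{t=1}^b\big[\hat g_t(w+d_{t-1})-\hat g_t(w)\big].\tag{7}$$
This vanishes if $b=1$. For $b\ge2$, let $\hat g_t^{[m]}(d)$ be the degree-$m$ Taylor polynomial of $\hat g_t(w+d)$. Define
$$d_t^{(0)}=0,\qquad d_t^{(i+1)}=-\lambda\sum_{u\le t}\hat g_u^{[m]}\big(d_{u-1}^{(i)}\big).$$
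Since $\lambda b\le4\eta^2$, induction on $i\le m$ shows that $d_t^{(i)}$ is tame of size $\eta^2$ and that $d_t-d_t^{(i)}=\tilde O(\eta^{2i+2})$. Substitute $\hat g_t^{[m]}(d_{t-1}^{(m)})$ in (7), and use $\lambda b/s\le2/\eta$. In both cases we obtain
$$Y=Y_0+W+\tilde O(\eta^m),\qquad W\text{ tame of size }\eta.$$

*Step 2: removing the dependence.* Taylor's theorem gives
$$\mathbb E\varphi(Y)=\sum_{|\beta|<m}\frac1{\beta!}\mathbb E\big[W^\beta\partial^\beta\varphi(Y_0)\big]+\tilde O(\eta^m).$$
For $\beta\ne0$, expand $W^\beta$ into monomials. Each monomial involves a set $\mathcal S$ of $O(1)$ samples. For that monomial, expand $\partial^\beta\varphi(Y_0)$ to order $m$ around $n^{-1/2}\sum_{j\notin\mathcal S}\zeta_j$.

The increment $n^{-1/2}\sum_{j\in\mathcal S}\zeta_j$ is tame of size $\eta$. The base point is independent of the samples in $\mathcal S$, so the expectations factor. The remainders total $\tilde O(\eta^m)$, because the coefficients of the monomials have absolute sum $\tilde O(1)$. With $\mathcal A\varphi(y)=\mathbb E\varphi(y+\zeta_1/\sqrt n)$, the result is
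$$\mathbb E\varphi(Y)=\mathcal A^n\varphi(0)+\sum_{l,\ \beta\ne0}a_{l,\beta}\,\mathcal A^{n-l}\partial^\beta\varphi(0)+\tilde O(\eta^m).\tag{8}$$
Here $l,|\beta|=O(1)$, and each $a_{l,\beta}$ is tame of size $\eta$ and involves only moments.

*Step 3: independent sums.* Let $\xi\sim\mathcal N(0,V)$, let $\mathcal G\varphi(y)=\mathbb E\varphi(y+\xi/\sqrt n)$, and put $\mathcal E=\mathcal A-\mathcal G$. These operators commute with one another and with derivatives. The first two moments of $\zeta_1$ and $\xi$ agree, so
$$\mathcal E\varphi=\sum_{3\le|\alpha|\le m+2}\frac{\mathbb E\zeta_1^\alpha-\mathbb E\xi^\alpha}{\alpha!\,n^{|\alpha|/2}}\,\partial^\alpha\varphi+\tilde O(n^{-(m+3)/2}).\tag{9}$$
The coefficients are tame of size $n^{-3/2}$.

For $0\le\theta\le1$, the operator $\mathcal G+\theta\mathcal E$ is an average and hence a contraction in the supremum norm. Taylor's theorem for $\theta\mapsto(\mathcal G+\theta\mathcal E)^{n-l}\varphi$ therefore gives
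$$\Big\|\mathcal A^{n-l}\varphi-\sum_{j<m}\binom{n-l}j\mathcal E^j\mathcal G^{n-l-j}\varphi\Big\|_\infty\le n^m\|\mathcal E^m\varphi\|_\infty=\tilde O(n^{-m/2}).$$
For $i=O(1)$, Taylor's theorem in the time parameter of the heat semigroup gives
$$\mathcal G^{n-i}\varphi=\sum_{q<m}\frac{(-i/n)^q}{q!}\Big(\frac12\sum_{a,a'}V_{aa'}\partial_a\partial_{a'}\Big)^q\mathcal G^n\varphi+\tilde O(n^{-m}).$$
Combine these two formulas with (9). Up to $\tilde O(n^{-m/2})$, the function $\mathcal A^{n-l}\varphi$ equals $\mathcal G^n\varphi$ plus a combination of the $\mathcal G^n\partial^\alpha\varphi$, $\alpha\ne0$, with tame coefficients of size $n^{-1/2}\le\eta$.

Apply this to each term of (8). Finally, $\mathcal G^n\partial^\alpha\varphi(0)=(-1)^{|\alpha|}\int\varphi\,\partial^\alpha\gamma_V$. Only $O(1)$ derivatives of $\varphi$ were used, and this determines $M$. ∎

### B.2 From Smooth Tests to Total Variation

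Let $Q(w,\cdot)$ be the image of the signed density $g_{w,Z}$ under $y\mapsto w-\lambda b\nabla L_Z(w)+sy$. Derivatives of $\gamma_V$ of order $O(1)$ have $L^1$ norm $\tilde O(1)$. Hence, for every signed measure $v$ on $\mathcal U_1$,
$$\|\partial^\alpha(vQ)\|_1=\tilde O(s^{-|\alpha|})\|v\|_1,\qquad|\alpha|=O(1).\tag{10}$$

Put $h=mM$ and $r=\eta^{1/M}s$. Call $u$ *regular* if $\|\partial^\alpha u\|_1=\tilde O(s^{-|\alpha|})$ for all $|\alpha|\le2h$. Let $\mathcal H$ be convolution with $\mathcal N(0,r^2I)$, and put
$$\mathcal R=I-(I-\mathcal H)^h.$$
This is a combination of $\mathcal H,\dots,\mathcal H^h$, so
$$\|\partial^\alpha\mathcal R\varphi\|_\infty=O(r^{-|\alpha|})\|\varphi\|_\infty,\qquad|\alpha|\le M.\tag{11}$$
The heat equation gives $\|(I-\mathcal H)u\|_1\le\frac{r^2}2\|\sum_a\partial_a^2u\|_1$. Applying this $h$ times, every regular $u$ satisfies
$$\|(I-\mathcal R)u\|_1=\tilde O\big((r/s)^{2h}\big)=\tilde O(\eta^{2m}).\tag{12}$$

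**Lemma 2.** *If $u$ is smooth, regular and supported in $\mathcal U_1$, then $\|uP^b-uQ\|_1=\tilde O(\eta^{m-1})$.*

*Proof.* We first check that $uP^b$ is regular. Fix the batches, and let $f$ be the resulting block map. Near $\mathcal U_1$, (5) gives $\|(Df)^{-1}\|\le(1-\lambda\Lambda)^{-b}\le2$. The chain rule and the discrete Gronwall inequality bound the derivatives of $f$ of orders $1,\dots,2h+1$ by $\tilde O(1)$.

Let $F_a$ be the $a$-th column of $(Df)^{-1}$. Then $(\partial_a\varphi)\circ f=F_a\cdot\nabla(\varphi\circ f)$, so
$$\int u\,(\partial_a\varphi)\circ f=-\int\operatorname{div}(uF_a)\,\varphi\circ f.$$
Iterating this identity shows that the image of $u$ under $f$ is regular. Averaging over the batches shows that $uP^b$ is regular. By (10), so is $uQ$.

By (12), we may now replace $uP^b-uQ$ with $\mathcal R(uP^b-uQ)$ at a cost of $\tilde O(\eta^{2m})$. Test the latter against $|\varphi|\le1$. By (11), the function
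$$y\mapsto\mathcal R\varphi(w-\lambda b\nabla L_Z(w)+sy)$$
has derivatives up to order $M$ bounded by $O((s/r)^M)=O(1/\eta)$. Lemma 1 gives $(P^b-Q)\mathcal R\varphi=\tilde O(\eta^{m-1})$ on $\mathcal U_1$. Integrating against $u$ finishes the proof. ∎

### B.3 Many Blocks

A *cutoff* is a smooth function $\chi:\mathbb R^D\to[0,1]$, supported in $\mathcal U_1$, with $\partial^\alpha\chi=\tilde O(\eta^{-|\alpha|})$ for $|\alpha|\le2h$. We write $\chi P^b$ for the kernel that kills the process with probability $1-\chi(w)$ and otherwise applies $P^b$.

**Lemma 3.** *Let $\chi_1,\dots,\chi_J$ be cutoffs, with $J\le N^k$. Let $Q_j$ be the signed kernel of block $j$, and let $\bar Q_j$ be Markov kernels with*
$$\|\bar Q_j(w,\cdot)-Q_j(w,\cdot)\|_1\le\eta^m\quad\text{on }\operatorname{supp}\chi_j.$$
*Let $v_0$ be an isotropic Gaussian with variance at least $\lambda/S$. Then*
$$\big\|v_0\,\chi_1P^{b_1}\cdots\chi_JP^{b_J}-v_0\,\chi_1\bar Q_1\cdots\chi_J\bar Q_J\big\|_1\le N^{-k}\eta^2.$$
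*The second measure is within $\eta^m$ of a regular function.*

*Proof.* Put $v_j=v_{j-1}\chi_j\bar Q_j$. This is a positive measure of mass at most one. Put $u_j=v_{j-1}\chi_jQ_j$ and $u_0=v_0$. Then $\|v_j-u_j\|_1\le\eta^m$.

By (5) and (10), every $u_j$ is regular, **with constants independent of $j$**. So is $u_{j-1}\chi_j$, because $s\le\eta$. Lemma 2 therefore gives
$$\|v_{j-1}\chi_j(P^{b_j}-\bar Q_j)\|_1=\tilde O(\eta^{m-1}).$$
The difference in the statement equals
$$\sum_jv_{j-1}\chi_j(P^{b_j}-\bar Q_j)\,\chi_{j+1}P^{b_{j+1}}\cdots\chi_JP^{b_J}.$$
Killed Markov kernels do not increase $\|\cdot\|_1$. The sum thus has norm $\tilde O(N^k\eta^{m-1})\le N^{-k}\eta^2$. ∎

### B.4 Positivity and Conclusion

Write $g_{w,Z}=\gamma_V(1+\psi)$, where $\psi$ is a polynomial. Let $\pi$ be the Euclidean projection onto the ball
$$\mathcal B=\{y:|y|\le\Lambda(\sqrt D+\log N)\}.$$
On $\mathcal B$, both $\psi$ and $\nabla\psi$ are $\tilde O(\eta)$. Define
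$$a=\log(g_{w,Z}/\gamma_V)\circ\pi,\qquad q=\gamma_Ve^a\Big/\!\int\gamma_Ve^a.\tag{13}$$
The supremum norm and Lipschitz constant of $a$ are $\tilde O(\eta)$.

Gaussian concentration gives $\gamma_V(\mathcal B^c)\le e^{-(\log N)^2/2}$. By Cauchy–Schwarz, $|g_{w,Z}|$ and $\gamma_Ve^a$ have mass $\tilde O(e^{-(\log N)^2/4})$ outside $\mathcal B$. They agree on $\mathcal B$, and $\int g_{w,Z}=1$. Thus $\|q-g_{w,Z}\|_1\le\eta^m$.

Convolve the indicator of $\{\operatorname{dist}(\cdot,\mathcal U)\le\eta/2\}$ with a product mollifier supported in the cube of half-side $\eta/(2\sqrt D)$. This gives a cutoff $\chi$ equal to one on $\mathcal U$.

From $X_{j-1}=w$, move to the absorbing state $\dagger$ with probability $1-\chi(w)$. Otherwise move to $w-\lambda b_j\nabla L_Z(w)+sy$, where $y\sim q$. Property (i) follows from (13).

The law of the killed SGD process is dominated by the law of $w_T$ and has mass at least $1-p_{\rm out}$. Lemma 3 now gives (ii). ∎

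## Appendix C: Proof of Theorem 1

**Lemma 4.** *Let $w,w'\in\mathcal U_1$ with $|w-w'|=\tilde O(1/N)$, and let $V=V_Z(w)$. There are probability densities $q,q'$, within $\eta^m$ in $L^1$ of $g_{w,Z}$ and $g_{w',Z'}$, such that for every $v\in\mathbb R^D$, the laws $q$ and $q'(\cdot-v)$ are $\mu_v$-close, where*
$$\mu_v=(1+\tilde O(\eta))\,|v|_{V^{-1}}+\tilde O(1/N).$$

*Proof.* Take $a,q$ from (13). Using the **same** Gaussian $\gamma_V$, put
$$a'=\log(g_{w',Z'}/\gamma_V)\circ\pi,\qquad q'\propto\gamma_Ve^{a'}.$$
We have $V_{Z'}(w')-V=\tilde O(1/N)$. Together with (6), this gives $a'-a=\tilde O(1/N)$. The supremum norm and Lipschitz constant of $a'$ are $\tilde O(\eta)$. The argument after (13) gives $\|q'-g_{w',Z'}\|_1\le\eta^m$.

For $0\le\theta\le1$, put $x=y-\theta v$ and
$$q_\theta(y)\propto\gamma_V(x)\exp\big((1-\theta)a(x)+\theta a'(x)\big).$$
This path joins $q$ to $q'(\cdot-v)$. The ratio $q_\theta(y)/\gamma_V(x)$ lies in $[1/c,c]$, where $c=1+\tilde O(\eta)$. The logarithmic derivative of the normalizing constant is an average of $a'-a$. Hence, almost everywhere,
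$$\partial_\theta\log q_\theta(y)=v^{\rm T}V^{-1}x+\tilde O\big(\eta|v|_{V^{-1}}+1/N\big).\tag{14}$$

Let $\mathcal I(t)=\Phi'(\Phi^{-1}(t))$. This function is concave, vanishes at zero and is symmetric about $1/2$. Among sets of $\gamma_V$-measure $t$, the integral of $v^{\rm T}V^{-1}x$ is largest on a half-space, where it equals $|v|_{V^{-1}}\mathcal I(t)$.

Fix an event $A$ and put $F(\theta)=q_\theta(A)$. We may assume $0<F<1$, since otherwise $A$ or its complement is Lebesgue null. Suppose first that $F(\theta)\le1/2$.

Split $A$ according to the sign of $v^{\rm T}V^{-1}x$. Each part has Gaussian measure at most $\min(cF,1/2)$, and the two contributions have opposite signs. Therefore
$$\Big|\int_Av^{\rm T}V^{-1}x\,q_\theta\Big|\le c\,|v|_{V^{-1}}\,\mathcal I(\min(cF,1/2))\le c^2|v|_{V^{-1}}\,\mathcal I(F).$$
Concavity also gives $F\le2\mathcal I(F)$. By (14), $|F'|\le\mu_v\,\mathcal I(F)$. If $F(\theta)>1/2$, the same bound follows by using $A^c$.

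Thus $\Phi^{-1}(F(\theta))$ is $\mu_v$-Lipschitz in $\theta$, which proves the claim. ∎

*Proof of Theorem 1.* Construct the chain of Appendix B.4 for both datasets. Use the same cutoff, and use the densities $q,q'$ of Lemma 4 with $w'=w$. By Lemma 3, each final state is within $N^{-k}+p_{\rm out}$ of the corresponding SGD output.

From a common state $w\in\mathcal U_1$, the killing probabilities agree. The centers of the two transitions differ by $sv$, where
$$v=\frac{\lambda b}s\big(\nabla L_Z(w)-\nabla L_{Z'}(w)\big)=\frac{\sqrt{bS}}N\big(\nabla\ell(w,z)-\nabla\ell(w,z')\big).$$
Since $w$ is within $\eta$ of $\mathcal U$ and $\Delta\ge1$,
$$|v|_{V^{-1}}\le(1+\tilde O(\eta))\Delta\sqrt{bS}/N.$$
Also $1/N\le\eta\sqrt{bS}/N$ by (5). Lemma 4 and Proposition 1(a) show that the transitions in block $j$ are $(1+\sqrt\eta)\Delta\sqrt{b_jS}/N$-close.

Proposition 1(b) and $\sum_jb_j=T$ give (2). Finally, map $\dagger$ to any fixed point of $\mathbb R^D$. ∎

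## Appendix D: Proof of Theorem 3

Put $d=w_*'-w_*$ and $V_*=V_Z(w_*)$. We have $\nabla^2L_{Z'}\succeq(1/\Lambda-2\Lambda/N)I$, and hence $d=\tilde O(1/N)$.

### D.1 Moments and Contraction

For either dataset, let $x_t$ be the displacement of $w_t$ from that dataset's minimizer. The full-batch step has squared Lipschitz constant at most $1-3\lambda/(2\Lambda)$. Apply Proposition 2 to each sample in a batch. For $2\le p\le m$, this gives
$$\|x_{t+1}\|_p^2\le\Big(1-\frac{3\lambda}{2\Lambda}\Big)\|x_t\|_p^2+\tilde O(\lambda^2/S)\big(1+\|x_t\|_p^2\big).$$
Since $\lambda/S\le\eta^4$,
$$\|x_t\|_p^2\le e^{-\lambda t/\Lambda}\|x_0\|_p^2+\tilde O(\lambda/S).\tag{15}$$
The same calculation for two runs with the same dataset and batches gives
$$\mathbb E|w_t-\tilde w_t|^2\le e^{-\lambda t/\Lambda}\,\mathbb E|w_0-\tilde w_0|^2.\tag{16}$$

### D.2 Forgetting the Initialization

Put $b=b_0$. Let $T_0=Jb$ be the smallest multiple of $b$ that is at least $(4k+8)\Lambda\lambda^{-1}\log N$. Then $T_0\le T$.

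For either dataset, let $\nu$ be the law of $w_T$. Let $\nu^\circ$ be the law after $T_0$ steps of a *warm run*, started from the Gaussian centered at that dataset's minimizer with covariance $(\lambda/S)I$.

Use (15) with $p=m$, Markov's inequality and a union bound. The warm run stays within $\eta$ of its minimizer except with probability $\tilde O(N^k\eta^m)\le N^{-k}\eta^2$.

By Lemma 3, $\nu$ is within $p_{\rm out}+2N^{-k}\eta^2$ of a regular function, and $\nu^\circ$ is within $3N^{-k}\eta^2$ of one. The $L^1$ operator norm of $I-\mathcal R$ is at most $2^h$. Hence (12) gives
$$\|(I-\mathcal R)(\nu-\nu^\circ)\|_1\le2^hp_{\rm out}+O(N^{-k}\eta^2).$$

Couple the warm run with the last $T_0$ steps of the original run. By (15) and (16), their expected final distance is $\tilde O(N^{-2k-4})$. We have $s\ge\lambda/\sqrt S\ge N^{-k-1/2}$, so $r\ge N^{-k-1}$. By (11), $\|\mathcal R(\nu-\nu^\circ)\|_1=\tilde O(N^{-k-3})$. Thus
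$$\|\nu-\nu^\circ\|_1\le2^hp_{\rm out}+N^{-k}/2.\tag{17}$$
We take $K\ge2^h$. It remains to compare the two warm runs.

### D.3 The Cheapest Shift

Put
$$\Theta=I-\lambda bH,\qquad\Sigma_j=s^2\sum_{i<j}\Theta^iV_*\Theta^i.$$
Summing geometric series gives $\|\Sigma_j\|=\tilde O(\lambda/S)$ and $\|\Sigma_J^{-1}\|=\tilde O(S/\lambda)$.

The limit $\Sigma_\infty$ solves (3) with $\lambda bH\Sigma H$ in place of $\lambda H\Sigma H$. It equals $\Sigma$ if $b=1$. Otherwise $\lambda b\le4\eta^2$, and solving both equations in an eigenbasis of $H$ gives $\Sigma_\infty-\Sigma=\tilde O(\eta^2\lambda/S)$. Since $\|\Theta\|^J\le1/N$, it follows that
$$|d|_{\Sigma_J^{-1}}=(1+\tilde O(\eta))\,|d|_{\Sigma^{-1}}=\tilde O\big(\sqrt{S/\lambda}/N\big).\tag{18}$$

Define the deterministic vectors
$$e_j=-\Sigma_j\Theta^{J-j}\Sigma_J^{-1}d,\qquad v_j=sV_*\Theta^{J-1-j}\Sigma_J^{-1}d.$$
Using $\Sigma_{j+1}=\Theta\Sigma_j\Theta+s^2V_*$, we find
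$$e_0=0,\qquad e_J=-d,\qquad\Theta e_j-e_{j+1}=sv_j,\qquad\sum_{j<J}|v_j|_{V_*^{-1}}^2=|d|_{\Sigma_J^{-1}}^2.\tag{19}$$
Moreover $e_j=\tilde O(1/N)$.

Let $\chi_*$ be a cutoff that equals one within $2\eta$ of $w_*$ and vanishes beyond $3\eta$. We simulate the two warm runs by killed chains $X_j$ and $X_j'$, pairing the state $w$ of $X_j$ with the state $w'=w+d+e_j$ of $X_j'$. At paired states, both chains survive with probability $\chi_*(w)$ and use the densities $q,q'$ of Lemma 4.

Both cutoffs equal one within $\eta$ of the corresponding minimizer. By Lemma 3 and Appendix D.2, each simulation has error at most $2N^{-k}\eta^2$.

Put $\tilde X_j=X_j'-d-e_j$. Then $\tilde X_0$ and $X_0$ have the same law, and $\tilde X_J=X_J'$. From a common state $w$, the transition centers of $\tilde X$ and $X$ differ by
$$e_j-e_{j+1}-\lambda b\big[\nabla L_{Z'}(w+d+e_j)-\nabla L_Z(w)\big].\tag{20}$$

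The function $w\mapsto\nabla L_{Z'}(w+d)-\nabla L_Z(w)$ vanishes at $w_*$ and has derivative $\tilde O(1/N)$ nearby. For $|w-w_*|\le3\eta$, the bracket in (20) is therefore $He_j+\tilde O(\eta/N)$. By (5) and (19), expression (20) equals
$$s\big(v_j+\tilde O(\eta\sqrt{bS}/N)\big).$$
Also $V_Z(w)=V_*+\tilde O(\eta)$. By Lemma 4, the transitions are $\mu_j$-close with
$$\mu_j=(1+\tilde O(\eta))\,|v_j|_{V_*^{-1}}+\tilde O(\eta\sqrt{bS}/N).$$

Apply Proposition 1(b), the triangle inequality in $\ell^2$, and (18)–(19). Since $Jb=\tilde O(1/\lambda)$, the final laws are close with parameter
$$|d|_{\Sigma^{-1}}+\tilde O\big(\eta\sqrt{S/\lambda}/N\big).$$
Together with (17), this proves (4).

### D.4 Half-spaces

Let $t_0=\lceil T/2\rceil$. By (15), $\|x_t\|_4^2=\tilde O(\lambda/S)$ for $t\ge t_0$. Define
$$\bar x_{t_0}=0,\qquad\bar x_{t+1}=(I-\lambda H)\bar x_t-\lambda\hat g_{t+1}(w_*).$$
The difference $x_t-\bar x_t$ is multiplied by $I-\lambda H$ at each step and has two forcing terms. One is a Taylor remainder $\tilde O(\lambda|x_t|^2)$. The other is a martingale increment of $L^2$ norm $\tilde O(\lambda\|x_t\|_2/\sqrt S)$. Summing gives $\|x_T-\bar x_T\|_2=\tilde O(\lambda/S)$.

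The vector $\bar x_T$ is a sum of independent centered vectors of norm at most $\lambda\Lambda/S$. Its covariance is $\Sigma+\tilde O(\lambda/(SN))$, and $\|\Sigma^{-1}\|=\tilde O(S/\lambda)$. By the Berry–Esseen theorem, each of its one-dimensional projections is Gaussian up to Kolmogorov distance $\tilde O(\eta^2)$.

After standardization, the projection of $x_T-\bar x_T$ has $L^2$ norm $\tilde O(\eta^2)$. Chebyshev's inequality at level $\eta^{4/3}$ then bounds the total error by $\tilde O(\eta^{4/3})\le\eta$.

The same argument applies to $Z'$, whose solution of (3) differs from $\Sigma$ by $\tilde O(\lambda/(SN))$. ∎

## Appendix E: Applications

*Proof of Corollary 1.* Suppose first that $\sigma_Z,\sigma_{Z'}<\sigma$. Both runs then abstain except with probability $\Phi(-\log N)\le N^{-k}$.

Otherwise we may assume $\sigma_Z\ge\sigma$. Then $G\ge\sigma$, and Theorem 1 applies with $\Delta\le2G/\sigma$. Since $|\sigma_Z^2-\sigma_{Z'}^2|\le5\Lambda^2/N$, the two test statistics are $\tilde O(1/N)$-close. This parameter is at most $\eta\sqrt{ST}/N$, because $ST\ge S/\lambda\ge\eta^{-4}$. Proposition 1(a) and (b) give the privacy claim.

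If $\sigma_Z^2\ge3\sigma^2$, abstaining requires $\xi\le-\log N$. ∎

*Proof of Corollary 2.* Theorem 1 gives $\mu\le\varepsilon/(2\sqrt{k\log N})$ and $\delta\le2N^{-k}$. The privacy claim follows from (1) with $\delta'=N^{-k}$.

For convex $G$-Lipschitz losses, the last iterate of constant-step SGD has expected excess loss $O(R^2/(\lambda T)+\lambda G^2\log T)$ (Liu and Zhou, 2024). Substitute the chosen $\lambda$ and $T$. ∎
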